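# Sharp Limits on Learning the Causal Depth in a Linear Gaussian Model on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (NeurIPS 2024) study node-level out-of-distribution (OOD) generalization in a causal model where labels arise from $k$ rounds of aggregation of an invariant feature. Their guarantee for recovering the depth $k$ holds at the population level. We determine what any method can achieve from finite data when the invariant features and the noise are standard Gaussian, $k$ is unknown and unbounded, and the test graph is arbitrary. With $E$ training environments of at most $N\ge3$ nodes each, the minimax excess squared error under the best choice of training graphs is

$$\Theta\!\left(\frac{1}{N(\log 2E)^{1/3}}+\frac{(\log N)^{2/3}}{NE}\right).$$

On $d$-regular training graphs with at least $2d+2$ nodes each, $n$ nodes in total, and nontrivial normalized eigenvalues of modulus $d^{-\Omega(1)}$, the error is $\Theta((\log d/\log n)^{1/3})$. We also bound, from both sides, the number of environments needed to recover a bounded depth exactly. The exponent $2/3$ comes from a new inequality: the nonzero normalized Laplacian eigenvalues of every simple $n$-node graph satisfy $\sum_j\sqrt{j/\lambda_j}=O(n^{3/2})$. This strengthens a bound of Lyons and Oveis Gharan. Up to constants, it is the only obstruction to making all the eigenvalues small at once.

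## 1 Introduction

Invariant learning seeks a predictor that stays correct when the environment changes. For independent samples, the main task is to separate invariant features from spurious ones, which is the purpose of IRM [2] and VREx [3]. Wang et al. [1] identified a second task on graphs. A label depends on a neighborhood, which they call the *causal pattern*, and the learner must also find the depth of that neighborhood. They trace the failure of IRM and VREx to this task. Their Theorem 3.1 states that Cross-environment Intra-class Alignment (CIA) recovers the depth at the population level.

The amount of data needed for this is left open. It is not obvious that the amount is moderate, because two depths can nearly agree on all the training graphs and disagree on a test graph. We therefore ask:

> *How well can any method learn the causal depth, and do more environments help?*

We answer both questions in the causal model of [1] with Gaussian features. The learner is told which feature is invariant. Our lower bounds therefore apply to CIA, to its variant CIA-LRA, and to any other objective, and our upper bounds show that they measure the cost of the depth alone.

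| Training graphs | Minimax excess OOD error |
|---|---|
| Best $E$ graphs with at most $N$ nodes each | $N^{-1}(\log 2E)^{-1/3}+(\log N)^{2/3}/(NE)$ |
| Best single graph with at most $n$ nodes | $(\log n)^{2/3}/n$ |
| $d$-regular expanders as in Theorem 2.3, $n$ nodes in total | $(\log d/\log n)^{1/3}$ |

*Table 1: Rates up to constant factors, for Gaussian features, unbounded depth and arbitrary test graphs.*

We make three contributions.

1. We prove lower bounds for all learners (Section 2). Once there are about $\log N$ environments, further ones reduce the optimal error only by a power of $\log E$. If the depth is at most $L$, exact recovery needs $\Omega(L^{7/3})$ training nodes and a number of environments exponential in $L/N^3$.
2. We construct training graphs and an estimator that attain the optimal error for all $N\ge3$ and $E\ge1$ (Section 3).
3. We determine, up to a constant factor, the fewest nodes with which a simple graph can meet any prescribed upper bounds on its small eigenvalues (Section 4). Earlier bounds [4, 5] treat one eigenvalue at a time.

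Appendix A discusses related work, and Appendix B contains all proofs.

## 2 The Difficulty of Learning the Causal Depth

Graphs are finite, simple and undirected, and may be disconnected. For a graph $G$ with $|G|$ nodes and adjacency matrix $A$, let

$$w_v=1+\deg v,\qquad W=\operatorname{diag}(w_v),\qquad \tilde A=W^{-1/2}(A+I)W^{-1/2}.$$

The eigenvalues of $\tilde A$ lie in $(-1,1]$ and are always counted with multiplicity. We write each eigenvalue other than $0$ and $1$ as $\pm e^{-\mu}$, and call it a *positive* or *negative mode* of *rate* $\mu>0$. For $x>0$, set

$$Z_G(x)=\sum_{\text{modes of }G}e^{-x\mu}.$$

Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

### 2.1 The Data Model and the Risk

**Generating the data.** Environment $e$ has a graph $G^e$. As in [1], its labels and spurious features are

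$$Y^e=(\tilde A^e)^kX_1^e+n_1^e,\qquad X_2^e=\begin{cases}(\tilde A^e)^mY^e+n_2^e+\epsilon^e&\text{(concept shift)},\\ n_2^e+\epsilon^e&\text{(covariate shift)}.\end{cases}\tag{1}$$

The integer $k\ge1$ is shared by all environments, which is how we read the stability assumption of [1]. The noise vectors $n_1^e,n_2^e$ are standard Gaussian. The law of the invariant feature $X_1^e$ is left open in [1], and we take it to be standard Gaussian too. The spurious depth $m$ and the law of $\epsilon^e$ are arbitrary but do not depend on $k$. The vectors $X_1^e,n_1^e,n_2^e,\epsilon^e$ are independent, within and across environments.

**The risk.** A learner sees the graphs, features and labels of $E$ training environments. It then sees the graph $H$ and the features of a test environment, and outputs $\hat Y$. The test environment may have any graph and either mechanism in (1). Let $\mathcal G$ be the disjoint union of the training graphs, and define

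$$R(\mathcal G)=\inf_{\text{learner}}\ \sup_{k\ge1}\ \sup_{\text{test environment}}\left(\frac{\mathbb E\|\hat Y-Y\|^2}{|H|}-1\right).$$

The subtracted $1$ is the error of the invariant predictor $\tilde A_H^kX_1$. In the non-graph version of (1), where $\tilde A=I$ in every environment, this risk is zero.

### 2.2 Limits That No Objective Can Overcome

We begin with a bound that applies to any training graphs.

**Proposition 2.1 (Fast decay hides the depth).** *If $a\ge 1$ is an integer with $a^2\ge4(1+Z_{\mathcal G}(a))$, then*

$$R(\mathcal G)\gtrsim\frac{a^{-1/3}}{1+Z_{\mathcal G}(a)}.$$

*The bound needs only two depths in $[a,2a]$ and one test graph with at most $3a^{1/3}$ nodes.*

Our main theorem gives the error of the best learner on the best training graphs.

**Theorem 2.2 (The optimal OOD error).** *For all integers $N\ge3$ and $E\ge1$,*

$$\min_{|G^1|,\dots,|G^E|\le N}R(\mathcal G)\ \asymp\ \frac{1}{N(\log 2E)^{1/3}}+\frac{(\log N)^{2/3}}{NE}.\tag{2}$$

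*The lower bound needs only depths $O(N^3\log 2E)$ and test graphs with $O(N(\log2E)^{1/3})$ nodes.*

For fixed $N$ and $\eta\to0$, error $\eta$ therefore requires $\exp(\Theta((N\eta)^{-3}))$ environments. Training graphs that mix quickly do much worse than the best ones.

**Theorem 2.3 (Training on expanders).** *Fix $\alpha>0$. Suppose that every training graph is connected and $d$-regular, where $d\ge3$, and has at least $2d+2$ nodes. Suppose that all eigenvalues of $\tilde A^e$ other than $1$ have modulus at most $d^{-\alpha}$. With $n=|\mathcal G|$,*

$$R(\mathcal G)\asymp\left(\frac{\log d}{\log n}\right)^{1/3}.$$

*The lower bound needs only depths $O(\log n/\log d)$. All constants depend only on $\alpha$.*

This rate does not depend on how the nodes are split into environments. If $d\ge n^{\beta}$ for a fixed $\beta>0$, bounded depths already force an error bounded away from zero.

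The next theorem is the finite-sample counterpart of the recovery guarantee in [1], where the depth is at most the number $L$ of network layers.

**Theorem 2.4 (Exact recovery).** *Let $N,L\ge3$. Consider recovering each $k\in\{1,\dots,L\}$ from the training data with probability at least $2/3$, using $E$ graphs with at most $N$ nodes each. This is impossible unless*

$$E\ge c\,\frac{L^{7/3}}{N}\,e^{cL/N^3}.$$

*It is possible, with suitable graphs, if the same inequality holds with $C$ in place of $c$. On the graphs of Theorem 2.3, it requires $n\ge d^{\alpha(L-2)}/9$.*

**Intuition.** A mode of rate $\mu$ is informative about depths of order $1/\mu$. The smallest graph with a mode of rate about $1/k$ has about $k^{1/3}$ nodes, so confusing $k$ with $2k$ costs about $k^{-1/3}$ per test node. Graphs with $N$ nodes have no rate below order $N^{-3}$. The signal from depths beyond $N^3$ therefore decays exponentially, and $E$ repetitions reach only depth $N^3\log E$. This explains the first term of (2). The second term is the cost of having enough modes at every scale simultaneously.

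## 3 An Optimal Method

### 3.1 Training Graphs with Modes at Every Scale

A slow mode can be made from large cliques joined by a long path. Giving each of the roughly $\log N$ scales its own path would lose a factor $\log N$. We let the scales share one path.

**Ruler graphs.** Take positive integers $K,s_0,\dots,s_{K-1}$ and a positive multiple $P$ of $2^K$. Start from the path $0,1,\dots,P$. For each level $i\in\{0,\dots,K-1\}$, the path contains $2^i$ odd multiples of $P/2^{i+1}$. Join each of them by a single edge to its own clique on $s_i$ nodes. No path node receives two cliques.

A ruler graph with $s_i=2^{K-i}$ and $P=K2^K$ is the main part of the following design.

**Lemma 3.1 (Training graph).** *There are absolute constants $0<c_0\le1\le C_0$ such that, for every $N\ge3$, some graph $G_N$ with at most $N$ nodes has these properties.*

*(a) For each real $x\in[1,N^3]$, at least $c_0Nx^{-1/3}(\log N)^{-2/3}$ positive modes have rate in $[c_0/x,C_0/x]$.*

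*(b) For each real $x\in[1,N]$, at least $c_0\sqrt{N/x}$ negative modes have rate in $[c_0/x,C_0/x]$.*

In particular, each of these intervals contains at least one mode of the stated sign.

### 3.2 Estimating the Scale and the Parity of the Depth

Use $G_N$ in every environment and discard the spurious features. In an orthonormal eigenbasis of $\tilde A_{\mathcal G}$, with eigenvalues $t_j$, the observed features $\xi_j$ and labels $y_j$ satisfy

$$y_j=t_j^k\xi_j+\zeta_j,\qquad \xi_j,\zeta_j\ \text{independent standard Gaussians}.\tag{3}$$

Let

$$\psi(x)=x^{-1/6},\qquad \kappa=\frac1{4C_0},\qquad \varepsilon=\frac{1}{N(\kappa\log2E)^{1/3}}+\frac{(\log N)^{2/3}}{NE}.$$

If $\varepsilon>1$, set $\hat k=1$. Otherwise proceed as follows.

1. **Scale.** Form the grid of real numbers $a\ge1$ for which $\psi(a)$ is an integer multiple of $\sqrt\varepsilon$. Let $\hat a$ minimize $Q(a)=\sum_{0<t_j<1}(y_j-t_j^a\xi_j)^2$ over this grid.
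2. **Parity.** Let $x=\min\{\hat a,N\}$, and let $J$ index the negative training modes with rate in $[c_0/x,C_0/x]$. Declare $k$ even if $\sum_{j\in J}\xi_jy_j>0$, and odd otherwise.
3. **Rounding.** Among the positive integers of the declared parity, let $\hat k$ minimize $|\psi(\hat k)-\psi(\hat a)|$.

**Theorem 3.2 (Optimality).** *For every $k\ge1$ and every test environment, the prediction $\tilde A_H^{\hat k}X_1$ has excess error $O(\varepsilon)$.*

This gives the upper bound in Theorem 2.2. We use the coordinate $\psi$ because, between depths of equal parity, the worst-case OOD error is comparable to the squared difference in $\psi$ (Lemma B.5).

## 4 Theoretical Justification: a Joint Bound on All Eigenvalues

To show that no training graph does better, we must bound all scales of the spectrum together. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $I-\tilde A$.

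**Theorem 4.1 (The number of nodes that a spectrum requires).**

*(i) Every graph on $n$ nodes satisfies*

$$\sum_j\sqrt{j/\lambda_j}\ \le\ 13\,n^{3/2}.$$

*(ii) For any $0<\delta_1\le\dots\le\delta_q\le1$, some connected graph with at most $C\big(\sum_{j\le q}\sqrt{j/\delta_j}\big)^{2/3}$ nodes has $\lambda_j\le\delta_j$ for all $j\le q$.*

The smallest graph meeting the constraints $\lambda_j\le\delta_j$ therefore has $\Theta\big((\sum_j\sqrt{j/\delta_j})^{2/3}\big)$ nodes.

**Remark.** Without isolated nodes, $\deg v\le w_v\le2\deg v$. By the min–max principle, the theorem then also holds for the usual normalized Laplacian, with other constants. Lyons and Oveis Gharan [5, Theorem 1.1] proved $\lambda_j\gtrsim(j/n)^3$, which is sharp for each $j$ separately. Their bound follows, up to its constant, from the first $j$ terms of (i). In the other direction, summing their bound gives only $O(n^{3/2}\log n)$. The second term of the lower bound in (2) depends on removing this logarithm.

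## 5 Conclusion

In the causal model of [1] with Gaussian features, knowing the invariant feature still leaves a hard statistical problem. Its difficulty is governed by the slow modes of the training graphs. We found the optimal error for every number and size of environments, and an extremal construction that attains it. When the depth is unbounded, larger graphs with suitable bottlenecks reduce the error almost in proportion to their size, while additional environments eventually help only logarithmically.

# Appendix

## A Related Work

**Invariant learning.** The model (1) and the problem of learning its depth come from [1]. The generalization bound of that paper concerns a different model with one fixed aggregation layer. Our results neither use nor contradict its population statements. Bounds on the number of environments for independent samples [6, 7] concern finding the invariant features, which our learner is given.

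**Changing the graph.** Yehudai et al. [8] show that networks with zero training loss can fail on unseen local structures. Tahmasebi and Weber [9] obtain minimax rates for size generalization, which are logarithmic for target classes with polynomial source decay. Our logarithmic rates arise with a single unknown integer, and we also optimize over the training graphs. Nerem et al. [10] design training graphs that force extrapolation for shortest paths.

**Depth.** The exponential convergence of $\tilde A^k$ behind the $\log E$ term is the familiar oversmoothing effect [11]. Baranwal [12] quantifies the benefit of extra layers within a fixed sparse block model, with no shift of the graph distribution.

**Techniques.** The bound $\lambda_1\gtrsim n^{-3}$ is due to Landau and Odlyzko [4]. The idea of bounding diagonal entries of a spectral projection by energy along paths comes from [5]. Cliques joined by paths are the classical extremal examples for a single eigenvalue. To our knowledge, the joint inequality of Theorem 4.1 and its converse are new. The statistical lower bounds use Le Cam's two-point method [13, Chapter 2], and the grid estimator follows the Le Cam–Birgé approach of estimation through pairwise tests.

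## B Proofs

### B.1 Counting Slow Modes

Fix a graph on $n$ nodes. For $g=W^{1/2}f$ we have $\|g\|^2=\sum_vw_vf_v^2$ and, summing over edges,

$$g^\top(I-\tilde A)g=\sum_{u\sim v}(f_u-f_v)^2,\qquad g^\top(I+\tilde A)g=\sum_{u\sim v}(f_u+f_v)^2+2\sum_vf_v^2.\tag{4}$$

We call the first expression the *energy* of $f$. Let $r_v=(\tilde A^2)_{vv}=\sum_u1/(w_uw_v)$, where $u$ ranges over $v$ and its neighbors. Each $u$ occurs for exactly $w_u$ nodes $v$. This and Cauchy–Schwarz give

$$\sum_vw_vr_v=n,\qquad \sum_v\sqrt{w_vr_v}\le n.\tag{5}$$

Let $\mathcal N_+(\delta)=\#\{j:\lambda_j\le\delta\}$, and let $\mathcal N_-(\delta)$ count the eigenvalues of $\tilde A$ that are at most $-1+\delta$.

**Lemma B.1.** *For $0<\delta\le1/2$ and real $\ell>0$,*

$$\mathcal N_+(\delta)\le\frac n\ell+\sum_v\min\{w_v\ell\delta,\ 4r_v\}.\tag{6}$$

*For all $\delta>0$, we have $\mathcal N_+(\delta)\le3n\delta^{1/3}$ and $\mathcal N_-(\delta)\le2n\delta$.*

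*Proof.* Suppose the graph has $n_0$ components, and choose a root in each. Classify the nodes by their distance to the root modulo $\lfloor\ell\rfloor+1$. Let $S$ consist of the roots and a smallest class. Then $|S|\le n_0+n/\ell$, and every node reaches $S$ in at most $\ell$ steps toward its root.

Consider the span of the eigenvectors of $\tilde A$ with eigenvalue at least $1-\delta$. It has dimension $n_0+\mathcal N_+(\delta)$. Let $U$ be its subspace of vectors vanishing on $S$, and let $\Pi$ be the orthogonal projection onto $U$. Then

$$\mathcal N_+(\delta)-n/\ell\le\dim U=\sum_v\Pi_{vv},\qquad \Pi_{vv}=\max\{g_v^2:g\in U,\ \|g\|\le1\}.$$

For such a $g$, the function $f=W^{-1/2}g$ has energy at most $\delta$. Cauchy–Schwarz along a path to $S$ gives $f_v^2\le\ell\delta$, so $\Pi_{vv}\le w_v\ell\delta$. Since $1-\delta\ge1/2$, we also have $\Pi\preceq4\tilde A^2$, so $\Pi_{vv}\le4r_v$. This proves (6).

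The last two claims are trivial for $\delta>1/2$, so let $\delta\le1/2$. Bound each minimum in (6) by the geometric mean and use (5). This gives $\mathcal N_+(\delta)\le n/\ell+2n\sqrt{\ell\delta}$, and we take $\ell=\delta^{-1/3}$.

Finally, let $\Pi$ project onto the eigenvectors with eigenvalue at most $-1+\delta$, and let $q=\operatorname{tr}\Pi$. By (4), $I+\tilde A\succeq2W^{-1}$, so $\sum_v\Pi_{vv}/w_v\le\delta q/2$. Again $\Pi\preceq4\tilde A^2$, so $\sum_vw_v\Pi_{vv}\le4n$. Cauchy–Schwarz gives $q^2\le2n\delta q$. ∎

Because $1-e^{-\mu}\le\mu$, at most $3n\delta^{1/3}$ positive modes and $2n\delta$ negative modes have rate at most $\delta$. Split $Z=Z_++Z_-$ by the sign of the mode, and use $e^{-x\mu}=\int_0^\infty e^{-u}\mathbf 1\{\mu\le u/x\}\,du$. We obtain

$$\text{every rate is at least }\frac1{27n^3},\qquad Z_+(x)\le3nx^{-1/3},\qquad Z_-(x)\le\frac{2n}{x}.\tag{7}$$

### B.2 Proof of Theorem 4.1

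**Part (i).** The function $F(z)=\sum_v\min\{w_vz^2,4r_v\}$ is nondecreasing on $(0,\infty)$. For each $j$ with $\lambda_j\le1/2$, let $z_j=\sqrt{2n\lambda_j/j}$. Applying (6) with $\delta=\lambda_j$ and $\ell=2n/j$ gives $j\le2F(z_j)$. Hence at most $2F(z)$ of these indices have $z_j\le z$. By (5),

$$\sum_{\lambda_j\le1/2}\frac1{z_j}=\int_0^\infty\frac{\#\{j:z_j\le z\}}{z^2}\,dz\le2\sum_v\int_0^\infty\min\Big\{w_v,\frac{4r_v}{z^2}\Big\}dz=8\sum_v\sqrt{w_vr_v}\le8n.$$

These indices contribute at most $8\sqrt2\,n^{3/2}$ to $\sum_j\sqrt{j/\lambda_j}$. Each other index contributes at most $\sqrt{2n}$. The total is at most $9\sqrt2\,n^{3/2}\le13n^{3/2}$. ∎

For part (ii), we first bound the eigenvalues of ruler graphs.

**Lemma B.2.** *In a ruler graph, $\lambda_{2^i-1}\le2^{i+2}/(Ps_i^2)$ for $1\le i\le K-1$.*

*Proof.* For each attachment point of level $i$, take the function on the path that equals $1$ there, falls linearly to $0$ at distance $P/2^{i+1}$, and vanishes beyond. On every clique, of any level, give it its value at that clique's attachment point.

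Each such function has energy $2^{i+2}/P$ and satisfies $\sum_vw_vf_v^2\ge s_i^2$. The $2^i$ functions have disjoint supports with no edges between them. So the Rayleigh quotient is at most $2^{i+2}/(Ps_i^2)$ on their span. The graph is connected, and the min–max principle gives the claim. ∎

**Part (ii).** Let $T=\sum_{j\le q}\sqrt{j/\delta_j}\ge\frac23q^{3/2}$. Choose $K$ with $2^{K-2}\le q<2^{K-1}$. Let $P$ be the least multiple of $2^K$ that is at least $T^{2/3}$, so $P\asymp T^{2/3}$. Take $s_0=1$ and

$$s_i=\Big\lceil\big(2^{i+2}/(P\delta_{2^{i-1}})\big)^{1/2}\Big\rceil,\qquad1\le i\le K-1.$$

If $j\le q$ and $2^{i-1}\le j<2^i$, Lemma B.2 gives $\lambda_j\le\lambda_{2^i-1}\le\delta_{2^{i-1}}\le\delta_j$.

The indices $2^{i-2}<j\le2^{i-1}$ contribute at least $\frac18\,2^{3i/2}\delta_{2^{i-1}}^{-1/2}$ to $T$. The number of nodes is therefore

$$P+1+\sum_i2^is_i\le P+1+2^K+16\,T/\sqrt P\lesssim T^{2/3}.\qquad∎$$

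We will use one consequence of each part.

**Corollary B.3.** *For each real $s\ge3$, some graph $B_s$ with at most $s$ nodes has a positive mode of rate $\asymp s^{-3}$.*

*Proof.* For large $s$, apply part (ii) with $q=1$ and $\delta_1=(C/s)^3\le1/2$. The rate $-\log(1-\lambda_1)$ is at most $2\delta_1$, and it is at least $1/(27s^3)$ by (7). For bounded $s$, use the three-node path, for which $\tilde A$ has eigenvalues $1,\frac12,-\frac16$. ∎

**Corollary B.4.** *Every graph on $n$ nodes satisfies $\int_0^\infty\big(x^{1/3}Z_+(x)\big)^{3/2}\,\frac{dx}{x}\le35n^{3/2}$.*

*Proof.* We have $Z_+(x)\le\int_0^\infty e^{-u}\mathcal N_+(u/x)\,du$. Jensen's inequality and $q^{3/2}\le\frac32\sum_{j\le q}\sqrt j$ give

$$Z_+(x)^{3/2}\le\tfrac32\sum_j\sqrt j\,e^{-x\lambda_j}.$$

Multiply by $x^{-1/2}$ and integrate. The right side becomes $\frac32\sqrt\pi\sum_j\sqrt{j/\lambda_j}$, and part (i) applies. ∎

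### B.3 The Distance Between Two Depths

For positive integers $a,b$, let

$$D_G(a,b)=\|\tilde A_G^a-\tilde A_G^b\|_F^2,\qquad\Delta(a,b)=\sup_H\frac{D_H(a,b)}{|H|}.$$

Then $\Delta\le4$, and $\sqrt\Delta$ satisfies the triangle inequality. If $\hat k$ depends only on the training data, the prediction $\tilde A_H^{\hat k}X_1$ has excess error $\mathbb E D_H(\hat k,k)/|H|\le\mathbb E\Delta(\hat k,k)$.

For real $0<a<b$ and $\mu>0$,

$$(1-a/b)\,e^{-a\mu}(1-e^{-a\mu})\ \le\ e^{-a\mu}-e^{-b\mu}\ \le\ 2(1-a/b)\,e^{-a\mu/2}.\tag{8}$$

For the left inequality, concavity gives $1-e^{-(b-a)\mu}\ge(1-a/b)(1-e^{-b\mu})$. The right inequality is immediate if $b\ge2a$. Otherwise, use $1-e^{-(b-a)\mu}\le(b-a)\mu\le2(1-a/b)a\mu$ and $a\mu\le e^{a\mu/2}$.

Summing the square of the right inequality over modes gives

$$D_G(a,b)\le4(1-a/b)^2Z_G(a)\qquad\text{for integers }a<b\text{ of equal parity}.\tag{9}$$

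Since $(1-u)/6\le1-u^{1/6}\le1-u$ on $[0,1]$, we also have, for real $0<a<b$,

$$(\psi(a)-\psi(b))^2\asymp a^{-1/3}(1-a/b)^2.\tag{10}$$

**Lemma B.5.** *For integers $1\le a<b$,*

$$a^{-1/3}(1-a/b)^2\ \lesssim\ \Delta(a,b)\ \lesssim\ a^{-1/3}(1-a/b)^2+\frac{\mathbf 1\{b-a\text{ odd}\}}{a}.$$

*The lower bound holds already for $H=B_{3a^{1/3}}$.*

*Proof.* This $H$ has at most $3a^{1/3}$ nodes and a positive mode with $a\mu\asymp1$, so (8) gives the lower bound. For equal parity, the upper bound follows from (9) and (7). For opposite parity, the positive modes obey the same bound, and the negative modes contribute at most $4Z_-(2a)\le4|H|/a$. ∎

### B.4 Proof of Proposition 2.1 and the Lower Bound in Theorem 2.2

Let $\mathsf P_a$ be the law of the training data when $k=a$. The conditional law of the spurious features given $(X_1,Y)$ does not depend on $k$. Hence

$$\mathrm{KL}(\mathsf P_a\|\mathsf P_b)=\tfrac12\mathbb E\|(\tilde A_{\mathcal G}^a-\tilde A_{\mathcal G}^b)X_1\|^2=\tfrac12D_{\mathcal G}(a,b).\tag{11}$$

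We use the Bretagnolle–Huber inequality $\int\min\{d\mathsf P_a,d\mathsf P_b\}\ge\frac12e^{-\mathrm{KL}}$ and, later, Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ [13, Chapter 2].

**Proposition 2.1.** Write $Z=Z_{\mathcal G}(a)$. Let $h$ be the largest even integer not exceeding $a/\sqrt{1+Z}$. By hypothesis, $h\ge2$ and $h\ge a/(2\sqrt{1+Z})$. Put $b=a+h\le2a$. Then $h/(2a)\le1-a/b\le h/a$, and (9) gives $D_{\mathcal G}(a,b)\le4$.

Test on $H=B_{3a^{1/3}}$ with the covariate mechanism. The test features have the same law under both depths and are independent of the test noise $n_1$. For a fixed training sample and $k\in\{a,b\}$, the excess error is therefore

$$\ell_k=\mathbb E\|\hat Y-\tilde A_H^kX_1\|^2/|H|,$$

where the expectation is over the test features and the learner's randomness. Since $\|u-v\|^2+\|u-v'\|^2\ge\frac12\|v-v'\|^2$, we have $\ell_a+\ell_b\ge D_H(a,b)/(2|H|)$. By (11) and Lemma B.5, the average of the two risks is at least

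$$\frac{D_H(a,b)}{4|H|}\int\min\{d\mathsf P_a,d\mathsf P_b\}\ge\frac{e^{-2}D_H(a,b)}{8|H|}\gtrsim\frac{a^{-1/3}}{1+Z}.\qquad∎$$

**The first term of (2).** Every training mode has rate at least $1/(27N^3)$, and $|\mathcal G|\le NE$. By (7), for $a\ge1$,

$$Z_{\mathcal G}(a)\le e^{-a/(54N^3)}Z_{\mathcal G}(a/2)\le8NE\,a^{-1/3}e^{-a/(54N^3)}.\tag{12}$$

For $a=\lceil54N^3\log2E\rceil$ this is at most $4$. Proposition 2.1 gives $R(\mathcal G)\gtrsim N^{-1}(\log2E)^{-1/3}$.

**The second term of (2).** If $E\ge\log N$, then $(\log N)^{2/3}/E\le E^{-1/3}\le(\log2E)^{-1/3}$, so the first term dominates. It also dominates, up to a constant, when $N$ is bounded. We may thus assume that $N$ is large and $E<\log N$.

The interval $[N,N^2]$ has measure $\log N$ under $dx/x$. By Corollary B.4 applied to $\mathcal G$, it contains an $x$ with $x^{1/3}Z_+(x)\lesssim NE/(\log N)^{2/3}$. Let $a=\lceil x\rceil\le N^2$. Using the monotonicity of $Z_+$ and the bound on $Z_-$ in (7),

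$$a^{1/3}\big(1+Z_{\mathcal G}(a)\big)\lesssim N^{2/3}+\frac{NE}{(\log N)^{2/3}}+\frac{NE}{N^{2/3}}\lesssim\frac{NE}{(\log N)^{2/3}}.$$

Also $4(1+Z_{\mathcal G}(a))\le4(1+N\log N)\le a^2$ for large $N$. Proposition 2.1 gives $R(\mathcal G)\gtrsim(\log N)^{2/3}/(NE)$. ∎

### B.5 Proof of Lemma 3.1

For bounded $N$, the three-node path works with suitable $c_0$ and $C_0$. For large $N$, it suffices to use $O(N)$ nodes, since dividing $N$ by a constant changes only $c_0$ and $C_0$. For the same reason, it suffices to treat each $x$ up to a constant factor.

Let $K$ be the largest integer with $K2^K\le N$, and let $P=K2^K$. Then $K\asymp\log N$ and $P\asymp N$. We take the disjoint union of four parts, each with $O(N)$ nodes.

**Positive modes for $1\le x\le K^4$.** Take a cycle on $N$ nodes. Its eigenvalues are $(1+2\cos(2\pi j/N))/3$. For $1\le j\le N/4$, these are positive modes of rate $\asymp(j/N)^2$. The indices in $[N/(8\sqrt x),N/(4\sqrt x)]$ give rate $\asymp1/x$, and their number is $\gtrsim N/\sqrt x\ge Nx^{-1/3}K^{-2/3}$.

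**Positive modes for $K^4\le x\le K8^K$.** Take the ruler graph with $s_i=2^{K-i}$. Each level has $2^K$ clique nodes, so there are $2P+1$ nodes in all. Let $x_i=K8^{K-i}$. Lemma B.2 gives

$$\mathcal N_+(4/x_i)\ge2^i-1\ge2^{i-1},\qquad1\le i\le K-1.\tag{13}$$

We must show that many of these eigenvalues are not much smaller than $1/x_i$. Path nodes have $w_v\le4$. A node in a clique of size $s$ has $w_v\le2s$ and $r_v\le2/s$. For $\delta\le K^{-4}$, apply (6) with $\ell=K^{2/3}\delta^{-1/3}$, and put $z=\sqrt{\ell\delta}=(K\delta)^{1/3}\le1/K$. Since $1/\ell=z/K$,

$$\mathcal N_+(\delta)\le\frac{(2P+1)z}{K}+4(P+1)z^2+2^K\sum_{s=2,4,8,\dots}\min\{2sz^2,8/s\}\le C2^Kz.$$

The last sum is $O(z)$ because it splits into two geometric series at $s=2/z$.

For $x_i\ge K^4$ and a small absolute constant $\eta$, we get $\mathcal N_+(\eta/x_i)\le C\eta^{1/3}2^i\le2^{i-2}$. By (13), at least $2^{i-2}$ of the $\lambda_j$ lie in $(\eta/x_i,4/x_i]$. They correspond to positive modes of rate $\asymp1/x_i$, and $2^i\asymp Nx_i^{-1/3}K^{-2/3}$. Every $x\in[K^4,K8^K]$ is within a factor $8$ of such an $x_i$.

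**Positive modes for $K8^K\le x\le N^3$.** Here $Nx^{-1/3}K^{-2/3}=O(1)$, so one mode suffices. Take one copy of $B_s$ for each power of two $s\in[4,N]$.

**Negative modes.** For each power of two $s\in[2,N]$, take $\lceil\sqrt{N/s}\rceil$ copies of the complete bipartite graph with $s$ nodes on each side. This uses $O(\sum_s\sqrt{Ns})=O(N)$ nodes. Each copy has the eigenvalue $-(s-1)/(s+1)$, whose rate is $\asymp1/s$. ∎

### B.6 Proof of Theorem 3.2

Since $\Delta\le4$, we may assume $\varepsilon\le1$. For fixed numbers $|\omega_j|\le1$,

$$\Pr\Big[\sum_j(\omega_j^2\xi_j^2+2\omega_j\xi_j\zeta_j)\le0\Big]\le\prod_j\Big(1+\frac{\omega_j^2}4\Big)^{-1/2}\le\exp\Big(-\frac1{10}\sum_j\omega_j^2\Big).\tag{14}$$

To see this, apply Markov's inequality to the exponential of $-\frac14$ times the sum, and integrate over $\zeta_j$ and then $\xi_j$.

**Step 1: the grid points are separated.** All grid points lie in $[1,\varepsilon^{-3}]$. Define $D_+(a,b)=\sum_{0<t_j<1}(t_j^a-t_j^b)^2$. We claim that grid points $a<b$ satisfy

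$$D_+(a,b)\gtrsim(\psi(a)-\psi(b))^2/\varepsilon.\tag{15}$$

If $a\le N^3$, Lemma 3.1(a) with $x=a$ and (8) give

$$D_+(a,b)\gtrsim EN(\log N)^{-2/3}a^{-1/3}(1-a/b)^2,$$

and (15) follows from (10).

Otherwise $N^3<a\le\varepsilon^{-3}\le\kappa N^3\log2E$. Each environment has a positive mode of rate $\mu\in[c_0/N^3,C_0/N^3]$, and this rate satisfies $c_0\le a\mu\le\frac14\log2E$. By (8), $D_+(a,b)\gtrsim\sqrt E\,(1-a/b)^2$. Since $a^{-1/3}/\varepsilon\le(\log2E)^{1/3}\le\sqrt E$, (15) follows again.

**Step 2: the scale is accurate.** Fix a grid point $a$. Among the grid points between $k$ and $a$, endpoints included, let $a'$ be the closest to $k$. Then $|\psi(a')-\psi(k)|\le\sqrt\varepsilon$.

For each positive mode, let $\omega_j=t_j^{a'}-t_j^a$. By monotonicity in the exponent, $\omega_j(t_j^k-t_j^{a'})\ge0$. So (3) gives

$$Q(a)-Q(a')=\sum_j\Big[\big(\omega_j^2+2\omega_j(t_j^k-t_j^{a'})\big)\xi_j^2+2\omega_j\xi_j\zeta_j\Big]\ge\sum_j(\omega_j^2\xi_j^2+2\omega_j\xi_j\zeta_j).$$

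If $a$ is $p$ grid steps from $a'$, then (14) and (15) give $\Pr[\hat a=a]\le e^{-cp^2}$. Each $p\ge0$ occurs for at most two grid points. Hence

$$\mathbb E(\psi(\hat a)-\psi(k))^2\le2\varepsilon\sum_{p\ge0}(p+1)^2e^{-cp^2}\lesssim\varepsilon.\tag{16}$$

**Step 3: the parity is accurate.** Let $\mathcal W$ be the event that the declared parity is wrong. We claim that

$$\Pr[\mathcal W]\lesssim k\varepsilon.\tag{17}$$

We may assume $k\le1/\varepsilon$. By (16) and Markov's inequality, $\Pr[\hat a\notin[k/2,2k]]\lesssim\varepsilon k^{1/3}$.

Now condition on a value $\hat a\in[k/2,2k]$. The coordinates of the negative modes are independent of $\hat a$. Let $\omega=(-1)^ke^{-C_0k/x}$, where $x=\min\{\hat a,N\}$. For $j\in J$ we have $\omega t_j^k\ge\omega^2$, so

$$2\omega\sum_{j\in J}\xi_jy_j\ge\sum_{j\in J}(\omega^2\xi_j^2+2\omega\xi_j\zeta_j).$$

By (14), $\mathcal W$ has conditional probability at most $\exp(-|J|\omega^2/10)$. There are two cases.

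- If $k\le N$, then $x\in[k/2,2k]$. So $\omega^2\gtrsim1$, and $|J|\gtrsim E\sqrt{N/k}$ by Lemma 3.1(b). The probability is at most $\exp(-cE\sqrt{N/k})\lesssim k/(NE^2)\le k\varepsilon$.
- If $k>N$, then $x\ge N/2$ and $k/x\le2/(N\varepsilon)\le2(\log2E)^{1/3}$. So $\omega^2\gtrsim E^{-1/2}$, and $|J|\ge E$. The probability is at most $\exp(-c\sqrt E)\lesssim1/E\le k\varepsilon$.

This proves (17).

**Step 4: rounding.** Let $k'\in\{k,k+1\}$ have the declared parity. By the choice of $\hat k$, we have $|\psi(\hat k)-\psi(k')|\le2|\psi(\hat a)-\psi(k')|$. Also $|\psi(k')-\psi(k)|\le k^{-7/6}\mathbf 1_{\mathcal W}$. Lemma B.5 and (10) give

$$\Delta(\hat k,k)\le2\Delta(\hat k,k')+2\Delta(k',k)\lesssim(\psi(\hat a)-\psi(k))^2+\mathbf 1_{\mathcal W}/k.$$

By (16) and (17), the expectation is $O(\varepsilon)$. This also completes the proof of Theorem 2.2. ∎

### B.7 Proof of Theorem 2.3

Constants in this subsection may depend on $\alpha$.

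**Lower bound.** Let $a=3+\lceil\log n/(\alpha\log d)\rceil$. Then $Z_{\mathcal G}(a)\le nd^{-\alpha a}\le1$ and $a^2\ge8$. Since $n>d$, we have $a\lesssim\log n/\log d$. Apply Proposition 2.1.

**Upper bound.** Use the coordinates (3), with all sums taken over $t_j\ne1$. We have $\operatorname{tr}\tilde A_{\mathcal G}^2=n/(d+1)$ and $E\le n/(2d+2)$, so $\sum_jt_j^2\ge n/(2d+2)$. Let $k_0=\lfloor\log n/(2\log(2d+2))\rfloor$. For $1\le a\le k_0$, Jensen's inequality gives

$$S_a:=\sum_jt_j^{2a}\ge n(2d+2)^{-a}\ge\sqrt n.$$

Let $T_a=\sum_jt_j^a\xi_jy_j$ and $\rho=3^{-\alpha}$. The mean of $T_a$ equals $S_a$ if $k=a$, and is at most $\rho S_a$ if $k>a$. Its variance is at most $3S_a$, because $\operatorname{Var}(\xi_jy_j)=1+2t_j^{2k}\le3$.

Let $\hat k$ be the least $a\in\{1,\dots,k_0\}$ with $T_a\ge(1+\rho)S_a/2$, or $k_0+1$ if there is none. By Chebyshev's inequality and a union bound, $\hat k=\min\{k,k_0+1\}$ except with probability $O(k_0/\sqrt n)$. Lemma B.5 then gives

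$$\mathbb E\Delta(\hat k,k)\lesssim(k_0+1)^{-1/3}+\frac{\log n}{\sqrt n}\lesssim\Big(\frac{\log d}{\log n}\Big)^{1/3}.\qquad∎$$

### B.8 Proof of Theorem 2.4

**Necessity.** Recovery forces $\mathrm{TV}(\mathsf P_{L-2},\mathsf P_L)\ge1/3$. Pinsker's inequality, (11) and (9) give

$$\tfrac49\le D_{\mathcal G}(L-2,L)\le16L^{-2}Z_{\mathcal G}(L-2).$$

By (12) and $L-2\ge L/3$, the right side is $O\big(NE\,L^{-7/3}e^{-L/(162N^3)}\big)$. This proves the bound on $E$. On the graphs of Theorem 2.3, the right side is at most $4nd^{-\alpha(L-2)}$, which proves the bound on $n$.

**Sufficiency.** Let $s=\min\{N,3L^{1/3}\}$, and put $\lfloor N/s\rfloor$ copies of $B_s$ in each environment. This gives $q\ge EN/(2s)$ positive modes with a common rate $\mu\asymp s^{-3}$. The average of $\xi_jy_j$ over these modes has mean $e^{-k\mu}$ and variance at most $3/q$.

The $L$ possible means are at least $\mu e^{-L\mu}$ apart. By Chebyshev's inequality, choosing the nearest one succeeds with probability at least $2/3$ once $q\ge36\mu^{-2}e^{2L\mu}$. Since $s^7\lesssim L^{7/3}$ and $L\mu\lesssim1+L/N^3$, this holds when $E\ge CL^{7/3}N^{-1}e^{CL/N^3}$. ∎

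## C Limitations

The results concern the linear model (1) with independent standard Gaussian invariant features and unit noise. The upper bounds assume that the invariant feature is known, and we do not claim that CIA attains them. The rates in Theorems 2.2 and 2.3 are worst cases over test graphs and over depths in the stated ranges. A small known bound on the depth can make the problem much easier, and for that case we determine only the cost of exact recovery, up to the constants in Theorem 2.4. We report no experiments.
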